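# Which Divergences Can Be Estimated at the Parametric Rate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ensemble divergence estimator of Moon, Sricharan, Greenewald and Hero has mean squared error $O(1/N)$ on an unknown support, provided that the integrand is infinitely differentiable. We find the exact condition under which an $f$-divergence admits this rate. Let the density ratio have $L_2$ smoothness $s>d/4$ on an arbitrary unknown support in $[0,1]^d$. Then the parametric rate is attainable if and only if the third differences of the generator at step $\delta$ are $O(\delta^{1+d/(2s)}\sqrt{\log(1/\delta)})$. A similar criterion governs slower rates. In particular, the minimax mean squared error for total variation and for the Bayes error has exact order $(N\log N)^{-2s/(2s+d)}$ for every $s>0$. One ensemble estimator attains all these rates, and it obeys a central limit theorem centered at the true divergence.

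## I. Introduction

An $f$-divergence compares two densities through $G=\int g(f_1/f_2)f_2\,dx$. Such functionals measure separation in testing and classification. Some, like the Kullback–Leibler divergence, have a smooth $g$. Others, like total variation, do not.

Moon et al. [1] proved that an ensemble of kernel plug-in estimators has mean squared error (MSE) $O(1/N)$ without knowledge of the support. They assume densities that are bounded above and below and have Hölder smoothness $s\ge d$ (their A.1–A.2), an infinitely differentiable $g$ (A.3–A.4), and a regular boundary (A.5). For special $g$ they reach $s>d/2$.

We remove the boundary condition and replace the condition on $g$ by a necessary and sufficient one. Let $P_1,P_2$ be the two distributions, and put
$$P=\frac{P_1+P_2}2,\qquad \eta=\frac{f_1-f_2}{f_1+f_2},\qquad \phi(t)=(1-t)\,g\Big(\frac{1+t}{1-t}\Big).$$
Then $G=G_\phi:=\int\phi(\eta)\,dP$, and we call $\phi$ the generator. Throughout,
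$$\beta_*=1+\frac d{2s},\qquad \delta_N=(N\log N)^{-s/(2s+d)},\qquad\text{so that}\quad \delta_N^{\beta_*}=(N\log N)^{-1/2}.$$
The contributions are as follows.

1. For $s>d/4$, a continuous generator admits MSE $O(1/N)$ if and only if $\Delta^3_\delta\phi=O(\delta^{\beta_*}\sqrt{\log(1/\delta)})$, where $\Delta_\delta^3$ is the third difference (Theorem 6, the main result). Thus $C^{3/2}$ suffices at $s=d$, and $C^3$ suffices for every $s>d/4$.
2. For every $s>0$ and $0<\beta<\min(\beta_*,2+4s/d)$, the MSE $O(\delta_N^{2\beta})$ is attainable if and only if $\Delta_\delta^3\phi=O(\delta^\beta)$.
3. One estimator, linear in $\phi$ and tuned only by $s$ and $d$, attains these rates (Theorem 3). It is asymptotically normal around the true value (Theorem 4). For $s<d$ it is accurate for a whole ball of generators simultaneously (Theorem 5).

### A. Related Work

Parametric rates for $s>d/2$ and smooth generators are obtained in [2]–[4]. The closest recent result is by Holzmann and Meister [5], who assume smoothness only of the ratio and allow an unknown support satisfying a thickness condition. They need $s>d/2$ and a $C^2$ generator.

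The threshold $d/4$ for smooth functionals is classical [6]. It was reached for Rényi-type divergences on a known support in [7]. Higher-order corrections for smooth regression functionals are developed in [8], [9]. Our subject is the smoothness required of the generator.

The exponent $1+d/(2s)$ has a Gaussian antecedent. It corresponds to the threshold on Fréchet smoothness for efficient estimation in [10], [11]. Those lower bounds concern the worst functional in a class, whereas Theorem 6 decides the question for each generator.

Approximation followed by unbiased estimation, and lower bounds by moment matching, come from [12], [13]; see also [14]. Han, Jiao and Mukherjee [15] obtained the rate $(N\log N)^{-s/(2s+1)}$ for non-even $L_r$ norms in white noise. Fourier decompositions of functionals appear in [16]. Combining independent undersmoothed fits follows [17], [18], and one tail bound below is the compression argument of [19]. The ingredient that lets us use these ideas on an arbitrary unknown support is the bounded weak estimator of Section II.

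### B. Organization and Notation

Section II constructs the weak estimator and Section III the ensemble. Section IV gives the characterization. Proofs are in the appendices.

We write $a=s/d$ and $\ell=\log N$, and take $N$ large. The norm of $L_2(P)$ is $\|\cdot\|_P$, and $|\cdot|$ is the $\ell_1$ norm of a vector. In upper bounds, $C$ depends only on $s,d,B$ and the exponents $p,\beta,b$ introduced below.

## II. The Weak Estimator

We observe $N=2n$ independent points from each of $P_1$ and $P_2$ on $[0,1]^d$. Label the two samples $Y=1$ and $Y=-1$, and let $\mathbb P$ be the law of $(X,Y)$ with a fair label. Then $X\sim P$ and $E[Y\mid X]=\eta(X)$.

Halve both samples. From the first halves, produce a *training sample* of $n$ i.i.d. draws from $\mathbb P$: toss $n$ fair coins, each time taking the next unused point of the indicated sample. Let $\mathbb P_n$ be the average over the labeled second halves. It is independent of the training sample, and
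$$E\,\mathbb P_nF=\mathbb PF,\qquad \operatorname{Var}(\mathbb P_nF)\le \mathbb PF^2/n.\tag{1}$$

Theorems 1–3 use only this structure. For use in Theorem 7, we prove them for labels in $[-1,1]^q$, $q\in\{1,2\}$, with $\eta=E[Y\mid X]$. For $f$-divergences, $q=1$.

### A. The Local Interpolation Estimator

Let $u(x)\in\mathbb R^D$ list the monomials of degree at most $\lfloor s\rfloor$, and let $Q_j(x)$ be the dyadic cube of side $2^{-j}$ containing $x$. Take a block $(X_i,Y_i)_{i\le k}$ of training points, and define $J$ by $2^{Jd}\le k<2^{(J+1)d}$.

An index set $I$ *represents $x$ at level $j$* if the points $X_i$, $i\in I$, lie in $Q_j(x)$, the vectors $u(X_i)$ are linearly independent, and
$$u(x)=\sum_{i\in I}c_iu(X_i)\quad\text{with all }|c_i|\le1 .$$
Let $j(x)$ be the largest level $j\le J$ at which $x$ is represented, or $-1$ if there is none.

Given an ordering of the block, select the set $I$ that represents $x$ at level $j(x)$ and minimizes $\sum_{i\in I}2^{\operatorname{rank}(i)}$. Output $\sum_{i\in I}c_iY_i$, or $0$ if $j(x)=-1$. The weak estimator $Z(x)$ is the average of the outputs over the $k$ cyclic orderings. Its coordinates are bounded by $D$. Write $\mu(x)=EZ(x)$.

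### B. Convergence Rates

We make two assumptions.

- **(B.1)** $P$ has a Lebesgue density bounded above by $B$.
- **(B.2)** Each coordinate of $\eta$ agrees $P$-a.e. with a function of norm at most $B$ in the Nikol'skii space $B^s_{2,\infty}([0,1]^d)$.

This space contains both $C^s$ and the Sobolev space $H^s$. Let $\Pi_j$ be the $L_2(dx)$ projection onto piecewise polynomials of degree $\lfloor s\rfloor$ on the level-$j$ cubes. We use (B.2) only through the standard bound [20]
$$\|\eta-\Pi_j\eta\|_{L_2(dx)}\le C2^{-js}.\tag{2}$$

Let $\mathcal P(s,B,\rho)$ be the set of pairs satisfying (B.1), (B.2) and $|\eta|\le\rho$ $P$-a.e. The choice $\rho=1$ imposes no restriction. We read A.2 of [1] as saying that the densities are restrictions of $C^s$ functions to their support. Then A.1–A.2 imply membership in such a class with $\rho<1$, whatever the support.

**Theorem 1 (bias).** *Assume (B.1)–(B.2). If $0<p<2$ and $ap<1$, then $\int|\mu-\eta|^p\,dP\le Ck^{-ap}$.*

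Since $\mu-\eta$ is bounded, it follows that $\|\mu-\eta\|_P^2\le Ck^{-ap}$ as well.

**Theorem 2 (variance).** *For every $P$ and $v\in L_2(P)$, each coordinate of $\int vZ\,dP$ has variance at most $C\ell^3\|v\|_P^2/k$.*

### C. Proof Sketches of Theorems 1 and 2

In any cube, all but $D$ sample points are represented by the others. Coarse levels are therefore seldom used, whatever the geometry of $P$, and this controls the bias. Cycling the ordering prevents one observation from serving too many points $x$, which controls the variance. Full proofs are in Appendices A and B.

## III. Ensemble Estimation

### A. Combining the Weak Estimators

Split the training sample into $M$ blocks of size $k=\lfloor n/M\rfloor$, giving independent copies $Z_1,\dots,Z_M$ of $Z$. Let $\psi$ be a real trigonometric polynomial on $\mathbb R^q$ of degree at most $\Omega$ in each variable. For $\lambda\in\{0,1\}$ put
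$$F_y(t)=\psi(t)+\lambda\,(y-t)\cdot\nabla\psi(t).$$
Note that $\mathbb PF_Y(\eta(X))=G_\psi$.

View $F_y^{(r)}$ as a symmetric $r$-linear form, and let $(M)_r=M!/(M-r)!$. Define
$$W(x,y)=\sum_{L\subset\{1,\dots,M\}}\frac{F_y^{(|L|)}(0)\,[Z_l(x):l\in L]}{(M)_{|L|}},\qquad T(\psi)=\mathbb P_nW.\tag{3}$$
Thus $W$ is unbiased for the degree-$M$ Taylor polynomial of $F_y$ evaluated at $\mu(x)$.

**Proposition 1.** *Assume (B.1)–(B.2), $\|\psi\|_\infty\le1$, $\Omega\ge e^{\sqrt\ell}$ and $\Omega^{3/2}\le M\le n$. Put $\tau=\Omega^2/M$ and $\alpha=k^{-ap}$, with $p$ as in Theorem 1. Then*
$$T(\psi)=\mathbb P_nF_Y(\eta(X))+\mathsf b(\psi)+\mathsf r(\psi),$$
*where $\mathsf b$ and $\mathsf r$ are linear in $\psi$ and $\mathsf b$ is deterministic. Moreover,*
$$|\mathsf b|\le C\Omega^p\alpha\ \text{ if }\lambda\le p\le\lambda+1,\qquad |\mathsf b|\le C\Omega^2\alpha\ \text{ if }\lambda=1,\tag{4}$$
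$$E\mathsf r^2\le C\ell^3\,\frac{\Omega^2}N\,e^{A\tau}\,\big(1-\lambda+\tau+\lambda\Omega^2\alpha\big),\tag{5}$$
*where $A$ depends only on $D$.*

### B. The Multiband Estimator

We give each frequency band of the generator its own ensemble. For $\beta>0$ and $b\ge0$, let
$$w(\delta)=\delta^\beta\log^b(e/\delta).$$
Let $\Phi_w$ consist of the continuous $2\pi$-periodic functions on $\mathbb R^q$ with $\|\phi\|_\infty\le1$ and $\|\Delta_h^3\phi\|_\infty\le w(|h|)$ for $0<|h|\le1$. Periodicity is only a convenience, since $\phi$ may be changed outside the range of $\eta$.

Fix a smooth even $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $V_j$ be the Fourier multiplier $\prod_{i\le q}\chi(2^{-j}\omega_i)$. These operators are uniformly bounded in the supremum norm, and Jackson's theorem [21] gives
$$\|\phi-V_j\phi\|_\infty\le Cw(2^{-j}),\qquad\phi\in\Phi_w.\tag{6}$$

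Set $j_0=\lceil\sqrt\ell/\log2\rceil$, $j_1=\lceil\log_2(1/\delta_N)\rceil$ and $\Omega_j=2^{j+1}$. Let $T_j$ be the estimator (3) with these parameters:

- For $j=j_0$, take $M=\Omega_j^6$ and $\lambda=1$.
- For $j_0<j\le j_1$, take $M=\lceil\kappa\Omega_j^2/\log\Omega_j\rceil$, with $\lambda=1$ if $s\le d/2$ and $\lambda=0$ otherwise.

The constant $\kappa=\kappa(s,d)\ge1$ is fixed in Appendix D. Compute
$$T_{j_0}(V_{j_0}\phi)+\sum_{j_0<j\le j_1}T_j(V_j\phi-V_{j-1}\phi).$$
Repeat with the two halves of the data exchanged, and call the average $\hat G_\phi$.

**Theorem 3.** *Let $s>0$, $0<\beta\le\beta_*$ and $\beta<2+4s/d$. Under (B.1)–(B.2),*
$$\sup_{\phi\in\Phi_w}E(\hat G_\phi-G_\phi)^2\le C\big(N^{-1}+w(\delta_N)^2\big).$$

The hypotheses force $\beta<3$. They allow $\beta=\beta_*$ exactly when $s>d/4$, and then $b=1/2$ gives MSE $O(1/N)$.

### C. Central Limit Theorem

The limit theorem of [1] is centered at the mean of the estimator. The following one is centered at the divergence. For $q=1$ and $y=\pm1$, put $I_y(t)=\phi(t)+(y-t)\phi'(t)$ and
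$$\sigma^2=\tfrac14\operatorname{Var}_{P_1}I_1(\eta)+\tfrac14\operatorname{Var}_{P_2}I_{-1}(\eta).$$

**Theorem 4.** *Let $s>d/4$, $\beta=\beta_*$ and $b<1/2$. Uniformly over $\mathcal P(s,B,1)$ and $\Phi_w$, we have $NE(\hat G_\phi-G_\phi)^2=\sigma^2+o(1)$. For each fixed pair and generator,*
$$\sqrt N(\hat G_\phi-G_\phi)\Rightarrow\mathcal N(0,\sigma^2).$$

This is the efficient variance that appears in [4], [5]. The moments $\int(1\pm\eta)I_{\pm1}(\eta)^r\,dP$, $r=1,2$, have Hölder continuous generators, so Theorem 3 estimates $\sigma^2$ consistently. This yields confidence intervals whenever $\sigma>0$.

### D. Uniform Convergence Rates

**Theorem 5.** *In Theorem 3, let $q=1$ and $s<d$. Then*
$$E\sup_{\phi\in\Phi_w}(\hat G_\phi-G_\phi)^2\le C\big(N^{-1}+w(\delta_N)^2\big).$$

The generator may therefore be chosen after seeing the data.

## IV. Optimal Rates

### A. The Characterization

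For $\phi$ continuous on $(-1,1)$, let
$$R_N=\inf_{\hat G}\ \sup_{\mathcal P(s,B,\rho)}\big(E(\hat G-G_\phi)^2\big)^{1/2}.$$
Call $G_\phi$ *estimable at rate $r_N$* if $R_N=O(r_N)$ for every $B\ge1$ and $\rho<1$. Bounds on $\Delta_\delta^3\phi$ are meant as $\delta\downarrow0$, uniformly on compact subsets of $(-1,1)$.

**Theorem 6.** *Let $\phi$ be any continuous function on $(-1,1)$.*

*(a) If $s>d/4$, then $G_\phi$ is estimable at rate $N^{-1/2}$ if and only if*
$$\Delta^3_\delta\phi=O\Big(\delta^{1+d/(2s)}\sqrt{\log(1/\delta)}\Big).$$

*(b) If $s<d/4$, then $G_\phi$ is estimable at rate $N^{-1/2}$ if and only if $\phi$ is affine, in which case $G_\phi$ is constant.*

*(c) Let $s>0$ and $0<\beta<\min(\beta_*,2+4s/d)$. Then $G_\phi$ is estimable at rate $\delta_N^\beta$ if and only if $\Delta^3_\delta\phi=O(\delta^\beta)$. For $\phi(t)=|t|^\beta$ with $\beta\ne2$, we have $R_N\asymp\delta_N^\beta$ for all $B\ge B_0(s,d)$ and $0<\rho\le1$.*

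The lower bounds use only pairs for which $P$ is uniform and $\eta\in H^s$. The criteria are therefore the same for Sobolev balls, and they do not change if $P$ is known. For the smaller Hölder classes of [1], the condition in (a) remains sufficient, and $\Delta^3_\delta\phi=O(\delta^\beta)$ for every $\beta<\beta_*$ is necessary (Appendix E).

### B. Total Variation and the Bayes Error

Total variation has generator $|t|$, and the Bayes error with equal priors has generator $(1-|t|)/2$. Both are excluded in [1], where the Bayes error is bounded through a smooth divergence. By Theorem 6(c), both have minimax MSE of exact order $(N\log N)^{-2s/(2s+d)}$ for all $s>0$ and $d$.

### C. General Functionals

Moon et al. also treat $G=\int_Sg(f_1,f_2)f_2\,dx$, where $S$ is the common support and $g$ need not depend only on the ratio. In that case some information about $S$ is indispensable.

**Theorem 7.** *Suppose that $0<\epsilon_0\le f_i\le\epsilon_\infty$ on $S$, and that the $f_i$ are restrictions to $S$ of functions in a fixed $C^s$ ball.*

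*(a) Let $s>d/4$, and let $g$ be $C^{\beta_*}$ near $[\epsilon_0,\epsilon_\infty]^2$. Suppose half of the data yields a set $\hat S\subset S$ with $E\operatorname{vol}(S\setminus\hat S)^2=O(1/N)$. Then $G$ can be estimated with MSE $O(1/N)$.*

*(b) If $g$ is not a function of the ratio, then for suitable class constants no estimator is consistent uniformly over all supports.*

Part (a) applies to an unknown box, with $\hat S$ the bounding box of the sample. This includes the cube, the one support for which A.5 is verified in [1].

## V. Conclusion

For $s\ne d/4$ we have identified all continuous generators whose divergence can be estimated at the parametric rate, with no condition on the support. The corresponding question at $s=d/4$ is not settled here. For functionals that are not $f$-divergences, Theorem 7 is not claimed to cover every support satisfying A.5. The estimator requires $s$, and its constants have not been tuned for practical use.

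## Appendix A. Proof of Theorem 1 (Bias)

We begin with three facts about representation.

**(F1)** *Any finite nonempty family of points in a level-$j$ cube has a subfamily of size at most $D$ that represents every member at level $j$.*

Among the vectors $u(X_i)$, choose a basis of their span with maximal volume. Cramer's rule bounds all coefficients by $1$.

**(F2)** *For a level-$j$ cube $Q$, let $U_Q(t)$ be the $P$-mass of the points of $Q$ that are not represented at level $j$ by $t-1$ i.i.d. draws from $P$. Then*
$$EU_Q(t)\le\min\{P(Q),D/t\},\qquad \Pr\{U_Q(t)>\epsilon\}\le t^De^{-\epsilon(t-1-D)}.$$

By (F1), at most $D$ of $t$ draws lie in $Q$ without being represented by the others. Exchangeability gives the first bound. For the second, apply (F1) to the $t-1$ draws. If $U_Q(t)>\epsilon$, some subset of size at most $D$, possibly empty, leaves unrepresented a part of $Q$ that has mass above $\epsilon$ and contains none of the other draws. There are at most $t^D$ subsets, so a union bound applies.

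**(F3)** *If the point of rank $t$ is selected for $x$, then its $t-1$ predecessors do not represent $x$ at level $j(x)$.*

This follows from the selection rule.

Now work with one coordinate. All cyclic orderings have the same law, so fix one. Then $\mu(x)-\eta(x)=E\varepsilon(x)$, where
$$\varepsilon(x)=\sum_{i\in I}c_i\eta(X_i)-\eta(x).$$
Put $k_j=2^{jd}$ and $S_j(x)=E[\varepsilon(x)^2\mathbf 1\{j(x)=j\}]$. Let $\pi_j(x)$ be the probability that the block does not represent $x$ at level $j$, and set $\pi_{J+1}=1$. Cauchy–Schwarz gives
$$|\mu-\eta|\le\sum_{j=-1}^J(S_j\pi_{j+1})^{1/2}.\tag{7}$$

*The factor $\pi_j$.* Fix $\theta>0$ and split the block into $r=\lceil1/\theta\rceil$ parts of size $\lfloor k/r\rfloor$. If $\tilde\pi_j$ is the failure probability for one part, then $\pi_j\le\tilde\pi_j^{\,r}$. Hence (F2) gives
$$\int\pi_j^\theta\,dP\le\int\tilde\pi_j\,dP\le Dr\,k_j/k.\tag{8}$$
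The resulting bound also holds for $j=J+1$, since $k_{J+1}>k$.

*The factor $S_j$.* We claim that
$$\int S_j\,dP\le C(J-j+1)^2\,k^{-2a}\max\{1,(k_j/k)^{1-2a}\}.\tag{9}$$
For $j=-1$ the left side is at most $D/k$, which suffices. For $j\ge0$, polynomials on $Q_j(x)$ are reproduced. We may therefore replace $\eta$ in $\varepsilon$ by $e+v$, where $e=\eta-\Pi_J\eta$ and $v=\Pi_J\eta-\Pi_j\eta$. Let $X\sim P$ be independent of the block.

By (2) and (B.1), $\|e\|_P^2\le Ck^{-2a}$. Each point is independent of its predecessors, so (F2) and (F3) give
$$E\Big[\mathbf 1\{j(X)=j\}\sum_{i\in I}e(X_i)^2\Big]\le\|e\|_P^2\sum_{t=1}^k\min\Big\{\frac B{k_j},\frac Dt\Big\}\le C(J-j+1)k^{-2a}.$$
This bounds the contribution of $e$, because $|I|\le D$ and $|c_i|\le1$.

The function $v$ vanishes if $j=J$. For $j<J$ and a level-$j$ cube $Q$, applying (F2) to the children of $Q$ gives $\Pr\{X\in Q,\ j(X)=j\}\le2^dD/k$. The contribution of $v$ is thus at most $Ck^{-1}\sum_Q\sup_Qv^2$. By equivalence of norms on polynomials and (2),
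$$\Big(\sum_Q\sup_Qv^2\Big)^{1/2}\le C\sum_{j<l\le J}k_l^{1/2}\|(\Pi_l-\Pi_{l-1})\eta\|_{L_2(dx)}\le C\sum_{j<l\le J}k_l^{1/2-a}.$$
This proves (9).

Hölder's inequality, (9), and (8) with $\theta=p/(2-p)$ now give
$$\int(S_j\pi_{j+1})^{p/2}dP\le Ck^{-ap}(J-j+1)^p\,(k_j/k)^{\min(1-p/2,\ 1-ap)}.$$
The last exponent is positive, so these bounds decay geometrically in $J-j$. Sum in (7), using Minkowski's inequality if $p\ge1$ and subadditivity of $z^p$ if $p<1$. ∎

## Appendix B. Proof of Theorem 2 (Variance)

Let $\Gamma_i(x)$ be the fraction of cyclic orderings in which $i$ is selected for $x$, and put $L_i=\int\Gamma_i\,dP$. Then $\sum_i\Gamma_i\le D$ and $L_i\le1$.

Apply the tail bound in (F2) to each of the at most $2k$ cubes and each of the at most $k^2$ cyclic runs of predecessors. With probability at least $1-1/k$, all of them satisfy $U_Q(t)\le C\ell/t$. The rank of $i$ takes each value once among the orderings. On this event, (F3) therefore gives
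$$L_i\le\frac{J+1}k\sum_{t=1}^k\frac{C\ell}t\le\frac{C\ell^3}k .$$
Hence $E\max_iL_i\le C\ell^3/k$.

Replace observation $i$ by an independent copy, and mark the new quantities by primes. If $i$ is selected neither before nor after, the output is unchanged, because both selections are the best candidate not containing $i$. Each coordinate of $Z$ thus changes by at most $2D(\Gamma_i+\Gamma_i')$. By the Efron–Stein inequality [22] and Cauchy–Schwarz, the variance is at most
$$8D^2\,E\sum_i\Big(\int|v|\Gamma_i\,dP\Big)^2\le8D^2\,E\sum_iL_i\int v^2\Gamma_i\,dP\le8D^3\|v\|_P^2\,E\max_iL_i.\qquad∎$$

## Appendix C. Proof of Proposition 1

For a multi-index $\nu$ of order $r$,
$$\partial^\nu F_y=(1-\lambda r)\,\partial^\nu\psi+\lambda\,(y-t)\cdot\nabla\partial^\nu\psi .$$
Bernstein's inequality for trigonometric polynomials therefore gives
$$|\partial^\nu F_y(t)|\le\Omega^r\big(|1-\lambda r|+\lambda\Omega|y-t|\big).\tag{10}$$

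*Recentering.* Put $\zeta_l=Z_l-\mu$ and
$$\tilde W=\sum_L\frac{F_y^{(|L|)}(\mu)[\zeta_l:l\in L]}{(M)_{|L|}}.$$
If $F_y$ were a polynomial of degree at most $M$, then $W$ and $\tilde W$ would coincide. Indeed, both are symmetric and affine in each $Z_l$, and they agree when all $Z_l$ are equal, which determines such a function. So $\tilde W-W$ comes only from the Taylor tail of $F_y$ beyond degree $M$.

By (10), this tail is majorized coefficientwise by $3\Omega\sum_{r>M}(2\Omega\sum_it_i)^r/r!$. The coordinates of $\mu$ and $\zeta_l$ are bounded by $D$ and $2D$. Hence
$$|\tilde W-W|\le3\Omega\sum_{r>M}\frac{(6qD\Omega)^r}{r!}\le3\Omega2^{-M}\le\frac1N.$$

*Bias.* Define
$$\mathsf b=\mathbb P[F_Y(\mu)-F_Y(\eta)]=\int\big[\psi(\mu)+\lambda(\eta-\mu)\cdot\nabla\psi(\mu)-\psi(\eta)\big]dP.$$
Let $z=\Omega|\mu-\eta|$. The integrand has absolute value at most $\min(2,z)$ if $\lambda=0$, and at most $\min(2z,z^2)$ if $\lambda=1$. This is at most $2z^p$ when $\lambda\le p\le\lambda+1$. Theorem 1 gives (4).

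*Remainder.* We have
$$\mathsf r=\mathbb P[\tilde W-F_Y(\mu)]+(\mathbb P_n-\mathbb P)[\tilde W-F_Y(\eta)]+\mathbb P_n(W-\tilde W).\tag{11}$$

In the first term, $y$ may be replaced by $\eta(x)$, since $F_y$ is affine in $y$. Distinct sets $L$ give orthogonal contributions. A set of size $r\ge1$ contributes $(M)_r^{-1}$ times a sum of $q^r$ integrals $\int c\,\zeta_1\cdots\zeta_r\,dP$, with one coordinate taken from each $\zeta_l$. By (10) and Theorem 1,
$$\|c\|_P^2\le C\Omega^{2r}\big((1-\lambda r)^2+\lambda\Omega^2\alpha\big).$$
Conditioning on $\zeta_2,\dots,\zeta_r$ and applying Theorem 2 bounds the second moment of such an integral by $C\ell^3k^{-1}(2D)^{2r}\|c\|_P^2$. Also
$$\binom Mr(M)_r^{-2}=\frac1{r!\,(M)_r}\le\frac{(e/M)^r}{r!}.$$
The second moment of the first term of (11) is therefore at most
$$\frac{C\ell^3}k\sum_{r\ge1}\frac{(16eD^2\tau)^r}{r!}\big((1-\lambda r)^2+\lambda\Omega^2\alpha\big)\le\frac{C\ell^3\tau}k\,e^{A\tau}\big(1-\lambda+\tau+\lambda\Omega^2\alpha\big),$$
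with $A=64eD^2$. Since $\tau/k\le C\Omega^2/N$, this has the form (5).

At a fixed $(x,y)$, the same orthogonality gives $E(\tilde W-F_y(\mu))^2\le C\Omega^2\tau e^{A\tau}$. Moreover, $\mathbb P(F_Y(\mu)-F_Y(\eta))^2$ is at most $4$ if $\lambda=0$, and at most $C\Omega^4\alpha$ if $\lambda=1$. By (1), the second term of (11) also satisfies (5). So does the third, since $\tau\ge1/N$. ∎

## Appendix D. Proofs of Theorems 3–5

Choose $p$ as follows.

- If $a\le1/2$, take $p\in(3/2,2)$ with $p(1+2a)>\beta$.
- If $a>1/2$, take $1/(2a)<p<\min(1,1/a)$. Then $p(1+2a)>\beta_*\ge\beta$.

In both cases $ap<1$, and $\lambda\le p\le\lambda+1$ on all bands $j>j_0$. For large $N$, every band satisfies the size conditions of Proposition 1.

*Bias of the high bands.* Let $j_0<j\le j_1$, $i=j_1-j$ and $\Omega=\Omega_j$. By (6),
$$\|V_j\phi-V_{j-1}\phi\|_\infty\le C2^{i\beta}w(\delta_N)\le C2^{-j\beta_*}(N\ell)^{1/2}w(\delta_N).\tag{12}$$
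We have $k\asymp N\log\Omega/\Omega^2$ and $\ell/\log\Omega\le C(1+i)$. Therefore
$$\Omega^p\alpha\le C(\Omega\delta_N)^{p(1+2a)}\Big(\frac\ell{\log\Omega}\Big)^{ap}\le C(1+i)\,2^{-ip(1+2a)}.\tag{13}$$
By (4), (12) and (13), the biases sum to at most $Cw(\delta_N)$. By (6), the omitted part $\phi-V_{j_1}\phi$ contributes the same order.

*Fluctuation of the high bands.* Here $\tau\le\kappa^{-1}\log\Omega$, and $\ell$ is smaller than any fixed power of $\Omega$. If $\lambda=1$, then (13) gives $\Omega^2\alpha\le C\Omega^{1/2}$. Given $\epsilon>0$, a large enough $\kappa$ therefore ensures, by (1) and (5), that for $\|\psi\|_\infty\le1$
$$\big\|(\mathbb P_n-\mathbb P)F_Y(\eta)+\mathsf r(\psi)\big\|_{L_2}\le C\Omega^\theta N^{-1/2},\qquad\theta=1+\lambda/4+\epsilon.\tag{14}$$
Always $\beta_*>1$. Moreover $\beta_*>3/2$ if $s<d$, and $\beta_*\ge2$ if $\lambda=1$. We can thus fix $\epsilon$ and $\kappa$, depending only on $s$ and $d$, so that $\theta<\beta_*$, and so that $\theta+1/2<\beta_*$ when $s<d$.

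By (12), the fluctuations sum in $L_2$ to at most
$$C\ell^{1/2}w(\delta_N)\sum_{j>j_0}2^{-j(\beta_*-\theta)}\le Cw(\delta_N).$$

*The low band.* Here $\Omega=N^{o(1)}$, $\tau=\Omega^{-4}$ and $\alpha=N^{-ap+o(1)}$. Since $ap>a\beta/(1+2a)$, the bias is $o(w(\delta_N))$. By (5),
$$\|\mathsf r\|_{L_2}\le C\ell^{3/2}\Omega^{-1}N^{-1/2}\le C\Omega^{-1/2}(N\ell)^{-1/2}\le C\Omega^{-1/2}w(\delta_N).\tag{15}$$

Let $\bar{\mathbb P}$ be the mean of the two evaluation averages, and put
$$\mathcal L(\psi)=(\bar{\mathbb P}-\mathbb P)\big[\psi(\eta)+(Y-\eta)\cdot\nabla\psi(\eta)\big].$$
We have shown that
$$\|\hat G_\phi-G_\phi-\mathcal L(V_{j_0}\phi)\|_{L_2}\le Cw(\delta_N).\tag{16}$$

*Theorem 3.* If $\beta<\beta_*$, then $\|\mathcal L(V_{j_0}\phi)\|_{L_2}\le C\Omega_{j_0}N^{-1/2}=o(w(\delta_N))$. If $\beta=\beta_*>1$, then (6) and Bernstein's inequality show that $\|\phi\|_{C^1}\le C$ and
$$\|\phi-V_{j_0}\phi\|_{C^1}\le C\sum_{j\ge j_0}2^jw(2^{-j})\le C\ell^{-1/2}.$$
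In that case (16) also holds with $\mathcal L(\phi)$, whose $L_2$ norm is $O(N^{-1/2})$.

*Theorem 4.* Now $w(\delta_N)=o(N^{-1/2})$. The term $\mathcal L(\phi)$ is a sum of two independent centered means of bounded i.i.d. variables, and its variance is $\sigma^2/N$. Both claims follow.

*Theorem 5.* Let $\Lambda$ be a random linear functional on trigonometric polynomials of degree at most $\Omega$. By Parseval's identity,
$$\sup_{\|\psi\|_\infty\le1}\Lambda(\psi)^2\le2\sum_e\Lambda(e)^2,$$
where $e$ runs over the $2\Omega+1$ functions $1,\cos\omega t,\sin\omega t$. Taking the supremum inside thus costs a factor $C\Omega^{1/2}$ in (14) and (15). The choice $\theta+1/2<\beta_*$ and the spare factor in (15) absorb it. The deterministic bounds are already uniform, so (16) holds with the supremum inside.

If $\beta<\beta_*$, the supremum of $|\mathcal L(V_{j_0}\phi)|$ has $L_2$ norm at most $C\Omega_{j_0}^{3/2}N^{-1/2}=o(w(\delta_N))$. If $\beta=\beta_*>3/2$, splitting $V_{j_0}\phi$ into dyadic bands bounds this norm by $CN^{-1/2}\sum_{j\ge0}2^{3j/2}w(2^{-j})=O(N^{-1/2})$. ∎

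## Appendix E. Proof of Theorem 6 (Characterization)

### 1. Sufficiency

Suppose $\Delta^3_\delta\phi=O(w(\delta))$ locally, with $\beta<3$. Multiply $\phi$ by a smooth cutoff that is supported in $(-1,1)$ and equals $1$ on $[-\rho,\rho]$, and extend the product periodically.

On compact subintervals, Marchaud's inequality [21] gives, for $r=1,2$,
$$|\Delta_\delta^r\phi|\le C\delta^r\Big(1+\int_\delta^1w(z)z^{-r-1}dz\Big)\le C\delta^{r-3}w(\delta).$$
By the Leibniz rule for differences, the product lies in a multiple of $\Phi_w$. Theorem 3 now gives sufficiency in (a) and (c). The function $|t|^\beta$ extends directly from $[-1,1]$, so for it $\rho=1$ is allowed. Sufficiency in (b) holds because $\int\eta\,dP=0$.

### 2. Two Priors

Choose a Schwartz function $\Psi\ne0$ whose Fourier transform is even, nonnegative and supported in $\{1\le|\omega|\le2\}$. Let $\Xi^1,\Xi^0$ have densities proportional to the positive and negative parts of $\Psi$, which have equal integrals. For an integer $m$ put
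$$\xi^\iota=m\sin(\Xi^\iota/m),\qquad\iota=0,1.$$
Then $|\xi^\iota|\le\min(m,|\Xi^\iota|)$. The first $m$ moments of $\xi^0$ and $\xi^1$ agree, because $\sin^r(z/m)$ has frequencies in $[-1,1]$ for $r\le m$.

Fix $h\in C_c^\infty((0,1)^d)$ with $|h|\le1$, $\int h=0$, and $h=1$ on a cube $Q_0$. With $U$ independent and uniform on $[0,1]^d$, let
$$\nu_m=\operatorname{Law}(\xi^1h(U))-\operatorname{Law}(\xi^0h(U)).$$
Define $\nu_\infty$ in the same way from $\Xi^1,\Xi^0$. For $\beta>0$ not an even integer, the Fourier transform of $|z|^\beta$ is a nonzero multiple of $|\omega|^{-1-\beta}$ away from the origin. Hence
$$\int|z|^\beta d\nu_m\longrightarrow\int|z|^\beta d\nu_\infty\ne0.\tag{17}$$

**Lemma 1.** *Let $0<\rho'<\rho<1$ and $B\ge B_0(s,d)$. Let $\phi$ be Hölder of order $\gamma\in[0,1]$ on $[-\rho,\rho]$, where order $0$ means bounded. For small $\delta$, put $m=\lceil(3d/s)\log(1/\delta)\rceil$. There is an integer $N(\delta)\asymp\delta^{-2\beta_*}/\log(1/\delta)$ such that*
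$$\sup_{|t|\le\rho'}\Big|\int\phi(t+\delta z)\,\nu_m(dz)\Big|\le C\big(R_{N(\delta)}+\delta^{\gamma+d/(2s)}\big),$$
*with $C$ independent of $\delta$.*

*Proof.* Split $Q_0$ into $K=\lfloor\delta^{-1/s}\rfloor^d$ equal cubes, and let $h_i$ be $h$ rescaled to the $i$th cube. Under prior $\iota$, draw i.i.d. copies $\xi_i$ of $\xi^\iota$ and set
$$\eta=th+\delta\sum_i\xi_ih_i,\qquad f_1=1+\eta,\qquad f_2=1-\eta.\tag{18}$$
Then $|\eta|\le\rho'+m\delta\le\rho$. Disjointness of the supports, and interpolation between integer orders, give
$$\Big\|\delta\sum_i\xi_ih_i\Big\|_{H^s}^2\le C\delta^2K^{2s/d}\,\frac1K\sum_i\xi_i^2\le\frac CK\sum_i\xi_i^2.$$
By Markov's inequality, the pair lies in $\mathcal P(s,B_0,\rho)$ with probability at least $0.99$ for a suitable $B_0$.

The allocation of the observations to the cubes has a law independent of the $\xi_i$. Condition on it, and let cube $i$ receive $n_i$ points. Relative to uniform sampling, their likelihood is $\prod_l(1+\xi_iz_l/m)$, where $z_l=\pm m\delta h_i(X_l)/(1\pm t)$ and the sign is the label. The $z_l$ are independent, centered and bounded by $\varrho=m\delta/(1-\rho)$.

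Expand the product. By moment matching and orthogonality, the two mixed likelihoods have squared $L_2$ distance at most
$$4\sum_{r>m}\binom{n_i}r\varrho^{2r}.$$
Also $E\binom{n_i}r\le(2N/K)^r/r!$. Take $N=N(\delta)=\lfloor Km/(20\varrho^2)\rfloor$, which has the stated order. Summing over cubes, the total variation distance between the two mixtures is at most
$$K\Big(\sum_{r>m}\frac{(m/10)^r}{r!}\Big)^{1/2}\le Ke^{-m/2}\le\frac12.$$

Up to a constant depending on $t$,
$$G_\phi=\frac{\operatorname{vol}(Q_0)}K\sum_i\int\phi(t+\delta\xi_ih(x))\,dx.$$
Its two prior means differ by $\operatorname{vol}(Q_0)\int\phi(t+\delta z)\,\nu_m(dz)$. Its prior standard deviations are at most $C\delta^\gamma K^{-1/2}\le C\delta^{\gamma+d/(2s)}=:\varsigma$.

Take any estimator with maximal root MSE $R$. By Chebyshev's inequality, under each mixture it lies within $10(R+\varsigma)$ of the corresponding prior mean with probability at least $0.97$. The total variation bound forces these two events to intersect. The means therefore differ by at most $20(R+\varsigma)$. ∎

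Note that $\delta_{N(\delta)}\asymp\delta$. For $\phi=|t|^\beta$ as in (c), take $t=0$ and $\gamma=\min(\beta,1)$, so that $\gamma+d/(2s)>\beta$. Lemma 1 and (17) give $R_{N(\delta)}\ge c\delta^\beta$. Since $R_N$ is nonincreasing, $R_N\ge c'\delta_N^\beta$ for all large $N$.

### 3. From Estimability to Smoothness

Let $0<\beta\le\beta_*$ and $\beta<3$, and suppose that $G_\phi$ is estimable at rate $w(\delta_N)$. We show that $\Delta^3_\delta\phi=O(w(\delta))$ locally. This gives necessity in (a), with $\beta=\beta_*$ and $b=1/2$, and in (c), with $b=0$.

The transforms $\hat\nu_m(\omega)=\int e^{i\omega z}\nu_m(dz)$ converge locally uniformly to $\hat\nu_\infty$, which is not identically zero by (17). Each of their derivatives is bounded uniformly in $m$. So there are $\omega_0>0$ and $\vartheta>1$ such that, for large $m$,
$$|\hat\nu_m|\ge c>0\quad\text{on}\quad\{\omega_0/\vartheta\le|\omega|\le\omega_0\vartheta\}.$$
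Choose a smooth $\chi_0$ equal to $1$ for $|\omega|\le\omega_0$ and to $0$ for $|\omega|\ge\omega_0\vartheta$. Put $\chi_1(\omega)=\chi_0(\omega)-\chi_0(\vartheta\omega)$. For large $m$, the functions $\chi_1/\hat\nu_m$ form a bounded family in the Schwartz space.

Fix $\rho''<\rho'<\rho<1$. Let $\bar\phi$ be continuous, compactly supported and equal to $\phi$ on $[-\rho,\rho]$. Let $\phi_j$ be the result of applying the multiplier $\chi_1(\vartheta^{-j}\omega)$ to $\bar\phi$. Then $\bar\phi$ is a smooth function plus the uniformly convergent sum of the $\phi_j$ over large $j$.

Assume that $\phi$ is locally Hölder of order $\gamma\in[0,1]$, which is true for $\gamma=0$. Put
$$\epsilon(\delta)=w(\delta)+\delta^{\gamma+d/(2s)}.$$
For $\delta=\vartheta^{-j}$, the function $t\mapsto\int\bar\phi(t+\delta z)\,\nu_m(dz)$ is uniformly bounded on $\mathbb R$. By Lemma 1 it is $O(\epsilon(\delta))$ on $[-\rho',\rho']$.

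Applying the multiplier $(\chi_1/\hat\nu_m)(\delta\omega)$ to this function yields $\phi_j$. That operation is convolution, at scale $\delta$, with a kernel from a bounded Schwartz family. On $[-\rho'',\rho'']$, the contribution from outside $[-\rho',\rho']$ is smaller than any power of $\delta$. Therefore
$$\sup_{|t|\le\rho''}|\phi_j^{(r)}(t)|\le C\vartheta^{jr}\epsilon(\vartheta^{-j}),\qquad 0\le r\le3.\tag{19}$$
Since $\rho''$ is arbitrary, for $r=1,3$ we obtain locally uniformly
$$|\Delta_\delta^r\phi|\le C\delta^r+C\sum_j\epsilon(\vartheta^{-j})\min\{1,(\delta\vartheta^j)^r\}.\tag{20}$$

If $\gamma+d/(2s)<\beta$, then (20) with $r=1$ shows that $\phi$ is locally Hölder of order $\min\{1,\gamma+d/(4s)\}$. Because $\beta\le1+d/(2s)$, finitely many repetitions reach a $\gamma$ with $\gamma+d/(2s)\ge\beta$. Then $\epsilon\le2w$. As $0<\beta<3$, (20) with $r=3$ gives $\Delta_\delta^3\phi=O(w(\delta))$.

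For the remark on Hölder classes, run the argument with any $s'>s$ in place of $s$. The perturbation in (18) then has $C^s$ norm at most $Cm\delta^{1-s/s'}\to0$. So the parametric rate over Hölder classes forces the condition in (a) with exponent $1+d/(2s')$.

### 4. The Case $s<d/4$

Here $\beta_*>3$, so the rate $N^{-1/2}$ implies the rate $\delta_N^{5/2}$. By (19) at the end of the iteration, $\phi\in C^2(-1,1)$.

Suppose $\phi''(t)\ne0$ for some $t$, and fix $\rho\in(|t|,1)$. We use the argument of [6]. In (18), compare $\xi_i\equiv0$ with independent uniform signs. Since $\int h=0$, Taylor's theorem separates the values of $G_\phi$ by at least $c\delta^2$.

Put $\varrho=\delta/(1-\rho)$. The expansion in Lemma 1 bounds the conditional $\chi^2$ divergence in each cube. It follows that the Kullback–Leibler divergence of the mixture from the null is at most
$$K\sum_{r\ge2}\frac{(2N\varrho^2/K)^r}{r!}.$$
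This is at most $1/2$ for $N=\lfloor c'\sqrt K/\delta^2\rfloor$ with $c'$ small. Pinsker's inequality and the two-point argument give $R_N\ge c''\delta^2\asymp N^{-4s/(4s+d)}$, which is not $O(N^{-1/2})$. Hence $\phi''\equiv0$. ∎

## Appendix F. Proof of Theorem 7 (General Functionals)

(a) Use the remaining data and simulated uniform points to generate $n$ i.i.d. draws from $\bar P=(P_1+P_2+\mathrm{Leb})/3$, with labels $(1,0)$, $(0,1)$ and $(0,0)$ respectively. Keep the $n'$ draws that fall in $\hat S$.

Since $\bar P(S)\ge2/3$, we have $\bar P(\hat S)\ge1/2$ and $n'\ge n/4$ except with probability $O(1/N)$. Given $\hat S$ and $n'$ in this event, the retained draws are i.i.d. and satisfy (B.1). Their regression function is $\eta=(f_1,f_2)/(1+f_1+f_2)$, which satisfies (B.2).

Put $t_3=1-t_1-t_2$ and $\phi(t_1,t_2)=3t_2\,g(t_1/t_3,t_2/t_3)$. Then
$$\int_{\hat S}g(f_1,f_2)f_2\,dx=\bar P(\hat S)\int\phi(\eta)\,d\bar P(\,\cdot\mid\hat S).$$
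The function $\phi$ is $C^{\beta_*}$ near the range of $\eta$. After a cutoff it lies in a multiple of $\Phi_w$ with $w(\delta)=\delta^{\beta_*}$.

Estimate the last integral by Theorem 3 with $q=2$, truncate the estimate at $\pm\|\phi\|_\infty$, and multiply it by $n'/n$. Output $0$ if $n'<n/4$. This has MSE $O(1/N)$. The omitted integral over $S\setminus\hat S$ has second moment $O(1/N)$ by assumption.

(b) Choose $x,y>0$ and $c>1$ with $g(cx,cy)\ne g(x,y)$. Take disjoint closed cubes $Q,Q'$ with $\operatorname{vol}(Q)\max(x,y)<1$. Let $(f_1,f_2)=(x,y)$ on $Q$, with constants on $Q'$ that complete both masses to one.

For the alternative, split $Q$ into $K$ small cubes. In each, independently keep a uniformly random cyclic translate of a slab of relative volume $1/c$, and put $(f_1,f_2)=(cx,cy)$ on it. All these pairs satisfy the hypotheses with constants independent of $K$. The functional changes by the fixed amount
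$$\operatorname{vol}(Q)\,y\,\big[g(cx,cy)-g(x,y)\big]\ne0.$$

The original and the mixed sampling laws agree on the event that no two observations share a small cube. For fixed $N$, this event has probability tending to one as $K\to\infty$. The minimax risk is therefore bounded below by a positive constant independent of $N$. ∎

## References

[1] K. R. Moon, K. Sricharan, K. Greenewald and A. O. Hero III, "Ensemble estimation of information divergence," arXiv:1601.06884.

[2] X. Nguyen, M. J. Wainwright and M. I. Jordan, "Estimating divergence functionals and the likelihood ratio by convex risk minimization," *IEEE Trans. Inf. Theory* 56, 2010.

[3] K. Kandasamy, A. Krishnamurthy, B. Póczos, L. Wasserman and J. Robins, "Nonparametric von Mises estimators for entropies, divergences and mutual informations," *NeurIPS*, 2015.

[4] T. B. Berrett and R. J. Samworth, "Efficient functional estimation and the super-oracle phenomenon," *Ann. Statist.* 51, 2023.

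[5] H. Holzmann and A. Meister, "Local polynomial density ratio estimation," arXiv:2609.38412.

[6] L. Birgé and P. Massart, "Estimation of integral functionals of a density," *Ann. Statist.* 23, 1995.

[7] A. Krishnamurthy, K. Kandasamy, B. Póczos and L. Wasserman, "Nonparametric estimation of Rényi divergence and friends," *ICML*, 2014.

[8] J. Robins, L. Li, E. Tchetgen and A. van der Vaart, "Higher order influence functions and minimax estimation of nonlinear functionals," arXiv:0805.3040.

[9] V. Chernozhukov and C. Shi, "Higher-order deep debiasing for nonlinear functionals of regression," arXiv:2612.28523.

[10] I. A. Ibragimov, A. S. Nemirovskii and R. Z. Khas'minskii, "Some problems on nonparametric estimation in Gaussian white noise," *Theory Probab. Appl.* 31, 1987.

[11] V. Koltchinskii and M. Zhilova, "Efficient estimation of smooth functionals in Gaussian shift models," *Ann. Inst. H. Poincaré Probab. Statist.* 57, 2021.

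[12] O. Lepski, A. Nemirovski and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields* 113, 1999.

[13] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.* 39, 2011.

[14] O. Collier and L. Comminges, "Minimax optimal estimators for general additive functional estimation," arXiv:1908.11070.

[15] Y. Han, J. Jiao and R. Mukherjee, "On estimation of $L_r$-norms in Gaussian white noise models," *Probab. Theory Related Fields* 177, 2020.

[16] F. Zhou and P. Li, "A Fourier analytical approach to estimation of smooth functions in Gaussian shift model," preprint, 2019.

[17] W. K. Newey and J. Robins, "Cross-fitting and fast remainder rates for semiparametric estimation," arXiv:1801.09138.

[18] A. McClean, S. Balakrishnan, E. H. Kennedy and L. Wasserman, "Double cross-fit doubly robust estimators: beyond series regression," arXiv:2403.15175.

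[19] N. Littlestone and M. Warmuth, "Relating data compression and learnability," manuscript, 1986.

[20] R. A. DeVore and V. A. Popov, "Interpolation of Besov spaces," *Trans. Amer. Math. Soc.* 305, 1988.

[21] A. F. Timan, *Theory of Approximation of Functions of a Real Variable*, Pergamon, 1963.

[22] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.* 9, 1981.
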